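# Nudging the Traveling Salesman: A Limit Law for the Edges of the Shortest Tour in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The length of the shortest tour through $n$ random points of a square has been known since 1959 to obey a law of large numbers. We prove that the edges of the tour obey one too. The empirical distributions of the rescaled edge lengths and of the angles converge almost surely to deterministic limits, and every asymptotically optimal tour has the same limits. The sum of the squared edge lengths of the shortest tour converges to a constant.

The proof follows the strategy of Equilibrium Propagation. We treat the cities as the parameters of an energy-based model, nudge the energy with the statistic of interest, and compare how the free and nudged phases respond to a change of the parameters. An argument of Aizenman–Wehr type shows that, in the plane, the contrast between the responses vanishes with the nudge. We then show that the response to splitting a city in two determines the law of its neighbors on the tour.

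## 1 Introduction

Beardwood, Halton and Hammersley (1959) proved that the shortest tour through $n$ uniform points of the unit square has length asymptotic to a constant times $\sqrt n$. Their theorem describes the mean length of an edge. It does not say whether the distribution of the edge lengths converges, or even whether their second moment does.

For the minimal spanning tree these questions were settled by Aldous and Steele (1992), who proved Bland's conjecture that the sum of the squared edge lengths converges. For the shortest tour there are bounds (Rhee and Talagrand, 1992; Snyder and Steele, 1995), but to our knowledge convergence has remained open. The difficulty is that no local rule for deciding whether an edge belongs to the tour is known. Two families of tours could conceivably have almost the same length and different statistics, with the winner depending on $n$ and on the sample. We show that this does not happen in the plane.

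In section 2 we define local statistics of tours and state the limit law.

In section 3 we describe the method, which starts from Equilibrium Propagation (Scellier and Bengio, 2017). That algorithm adds a small multiple of a cost to an energy. It then obtains information about the cost by contrasting the derivatives of the energy with respect to the parameters in the two resulting phases. Here the parameters are the cities. We prove that the contrast vanishes in the limit, and that two phases with no contrast have the same statistics.

In section 4 we compare the result with earlier work and credit the tools we use. Section 5 lists what remains open. The proofs are in the appendices.

## 2 The Traveling Salesman Problem as an Energy-Based Model

### 2.1 Tours and Local Costs

Let $X\subset\mathbb R^2$ be a finite set of cities. A *tour* $s$ is a Hamiltonian cycle on $X$. Its *energy* $E(s)$ is its Euclidean length, and $T(X):=\min_s E(s)$.

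Fix an integer $K\ge0$. The *view* from a city $x$ is
$$\xi_s(x):=(\{a,b\},N),$$
where $a,b$ are the vectors from $x$ to its two neighbors on the tour, and $N$ is the set of vectors from $x$ to the $K$ nearest other cities. Ties in distance are broken lexicographically. A *local cost* is a function
$$C(s):=\sum_{x\in X}\varphi(\xi_s(x)),$$
where $\varphi$ is measurable and $|\varphi|\le1$. When $|X|\le2$, the tour is the obvious closed walk and its cost is $0$.

### 2.2 The Limit Law

Let $V_1,V_2,\dots$ be independent uniform points of $[0,1]^2$. We rescale to unit density:
$$X_n:=\{\sqrt n\,V_1,\dots,\sqrt n\,V_n\}\subset Q_n:=[0,\sqrt n]^2 .$$
Let $P$ be a Poisson process of intensity $1$ on $\mathbb R^2$. List its points as $p_1,p_2,\dots$ by increasing distance from the origin.

**Theorem 1.** *There are measurable functions $\pi_{ij}=\pi_{ij}(P)\ge0$, for $i<j$, with $\sum_{i<j}\pi_{ij}=1$ almost surely, for which the following holds. For every local cost, almost surely, every sequence of tours $s_n$ of $X_n$ with $E(s_n)\le T(X_n)+o(n)$ satisfies*
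$$\frac{C(s_n)}{n}\longrightarrow\Lambda(\varphi):=\mathbb E\sum_{i<j}\pi_{ij}\,\varphi\big(\{p_i,p_j\},\{p_1,\dots,p_K\}\big).$$

Thus $\pi_{ij}$ is the limiting probability, given the other cities, that a typical city is joined to its $i$-th and $j$-th nearest neighbors. Since $T(X_n)$ is of order $n$, the theorem covers all tours whose approximation ratio tends to $1$.

Let $\mu$ be the probability measure on $(0,\infty)$ defined by
$$\mu(A):=\tfrac12\,\mathbb E\sum_{i<j}\pi_{ij}\big(\mathbf 1_A(|p_i|)+\mathbf 1_A(|p_j|)\big).$$

**Corollary 2.** *Let $s_n$ be a shortest tour of $X_n$.*

*(a) Almost surely, the empirical distribution of the edge lengths converges weakly to $\mu$, which has a density. The empirical distribution of the angles also has a deterministic weak limit. For each $j$, the fraction of cities joined to their $j$-th nearest neighbor converges to a constant.*

*(b) For every $\alpha>0$,*
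$$\frac1n\sum_{e\in s_n}|e|^\alpha\longrightarrow\int r^\alpha\,d\mu(r)<\infty\qquad\text{in }L^1 .$$
*In particular, the sum of the squared edge lengths of the shortest tour through $V_1,\dots,V_n$ converges in $L^1$ to a constant.*

We prove Theorem 1 in Appendix C and Corollary 2 in Appendix D.

## 3 Comparing the Free and Nudged Phases

### 3.1 Nudging the Length

For $|\beta|\le1$, define the total energy and its minimum by
$$F(\beta,s):=E(s)+\beta\,C(s),\qquad G(X,\beta):=\min_s F(\beta,s).$$
Let $s^\beta$ be a minimizer, chosen by a measurable rule that commutes with translations. The tour $s^0$ is the *free phase* and $s^\beta$ is a *nudged phase*. Testing each in the other's minimization problem gives
$$\beta\,C(s^\beta)\le G(X,\beta)-G(X,0)\le\beta\,C(s^0).\tag{1}$$

The minimum $G$ is concentrated around its mean, however unstable the minimizer may be. By (1), the main task is therefore to show that the mean cost per city does not jump at $\beta=0$ when the system is large.

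We call $(n_k,\beta_k)$ a *vanishing sequence* if $n_k\to\infty$ and $\beta_k\to0$. The $\beta_k$ may be positive, negative or zero.

### 3.2 The Response to the Cities

Fix a vanishing sequence. Let $U$ be uniform on $[0,1]^2$ and independent of $P$. Put
$$W_k:=Q_{n_k}-\sqrt{n_k}\,U,\qquad G_k(X):=G(X\cap W_k,\beta_k).$$
The origin is then a uniformly placed point of the window $W_k$.

A *box* is a closed axis-parallel square with integer corners. For a box $B$ and a finite set $Y\subset B$, define the *response*
$$h_{k,B}(Y):=\mathbb E\big[G_k\big(Y\cup(P\setminus B)\big)-G_k(P)\big].$$
It is the mean change of the minimal total energy when the cities in $B$ are replaced by $Y$.

**Proposition 3 (No contrast).** *For every $B$ and $Y$, the response $h_{k,B}(Y)$ converges. Its limit $h_B(Y)$ is the same for all vanishing sequences and all local costs.*

The proof, in Appendix A, compares two estimates for the contrast between two responses in a box of side $L$. Tours can be patched along the boundary of the box, so the contrast is at most a constant times $L$. A nonzero contrast, however, would have Gaussian fluctuations of order $\sqrt{L^2}=L$. These would exceed any fixed multiple of $L$ with positive probability.

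### 3.3 Reading the Tour from the Response

Write $\hat p:=p/|p|$. Suppose the origin is a city with tour neighbors $a,b$. The derivative of the length with respect to its position is $-(\hat a+\hat b)$. The mean of this vector is too little information to determine the law of $\{a,b\}$.

We use a different change of parameters, which is to add a *twin* of the origin at $\eta u$, where $|u|=1$. To first order in $\eta$, this costs
$$\eta\,\big(1-\max(u\cdot\hat a,\ u\cdot\hat b)\big).$$
As a function of $u$, this expression has a corner in the direction perpendicular to $\hat a-\hat b$. Different pairs of neighbors give corners in different directions, so averaging over the pair loses no information.

Let $s_k$ be the minimizer for $(P\cup\{0\})\cap W_k$ and $\beta_k$. Let $a_k,b_k$ be the neighbors of the origin in $s_k$.

**Proposition 4 (Identification).** *There are functions $\pi_{ij}(P)\ge0$ with sum $1$ such that, for every local cost and every vanishing sequence,*
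$$\pi^k_{ij}:=\mathbb P\big(\{a_k,b_k\}=\{p_i,p_j\}\mid P\big)\longrightarrow\pi_{ij}\quad\text{weakly in }L^2 .$$
*Moreover, the minimizers $s^{\beta_k}$ on $P\cap Q_{n_k}$ satisfy $\mathbb E\,C(s^{\beta_k})/n_k\to\Lambda(\varphi)$.*

The proof is in Appendix B.

## 4 Related Work

### 4.1 Link to Equilibrium Propagation

Scellier and Bengio (2017) study the minimum $G(\theta,\beta)$ of $E+\beta C$. They use the symmetry of its mixed derivatives to express the gradient of the cost as a contrast between the phases. Table 1 gives the correspondence with our setting.

| | Equilibrium Propagation | This paper |
|---|---|---|
| Parameters | Synaptic weights | Cities |
| State | Neural activities | Tour |
| Energy | Hopfield energy | Length |
| Cost | Prediction error | Local statistic |
| Response | Product of firing rates | Cost of a twin |

*Table 1: Correspondence between the two settings.*

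Tours are discrete, so their smooth theorem does not apply here. We use the finite-difference form of the symmetry:
$$\begin{aligned}&[G(X,\beta)-G(X',\beta)]-[G(X,0)-G(X',0)]\\&\qquad=[G(X,\beta)-G(X,0)]-[G(X',\beta)-G(X',0)].\end{aligned}$$
The identity is immediate, and its use lies in the two readings. The right side is a fluctuation of the energy gap between the phases, which Proposition 3 controls on average. The left side is a contrast of responses, which Proposition 4 decodes.

### 4.2 Link to Euclidean Functionals and the Objective Method

The subadditive theory (Steele, 1997; Yukich, 1998) gives limits for the quantity being minimized. Its results on power-weighted edges concern the tour that minimizes the power-weighted sum, and this is in general not the shortest tour.

The objective method (Aldous and Steele, 2004) gives local statistics when an infinite optimizer can be constructed and identified, as for spanning trees. The mean-field traveling salesman problem has also been solved (Wästlund, 2010), but it has independent edge lengths.

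For the Euclidean shortest tour, Snyder and Steele (1995) bound the sum of squared edge lengths by $O(\log n)$ for arbitrary points of the unit square. Rhee and Talagrand (1992) bound the number of long edges for random points. Our Lemma 9 is a weaker estimate of the latter kind, which we prove to keep the paper self-contained.

### 4.3 Link to First-Passage Percolation

Hammersley and Welsh (1965) studied the number of edges of a geodesic by shifting all edge weights by $\beta$. Bates (2024) extended this approach to empirical measures. Concavity gives convergence for generic perturbations, but it says nothing at a prescribed one, and corners can occur (Steele and Zhang, 2003). The same obstacle arises for tours. Theorem 1 removes it at the Euclidean length itself.

### 4.4 Link to the Rounding of Phase Transitions

The comparison between boundary energy and bulk fluctuations is due to Imry and Ma (1975), and was made rigorous by Aizenman and Wehr (1990). Lemma 6 is a version of their argument, with a block approximation in the style of Newman (1980).

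The Aizenman–Wehr theorem concerns an observable to which the disorder is coupled, such as the magnetization in a random field. No independent random field is coupled to the edges or angles of a tour. The twin construction supplies the missing link, and it is the main new step.

The patching in Lemma 5 is classical (Karp, 1977; Arora, 1998), as is the martingale estimate in Lemma 8 (Rhee and Talagrand, 1987).

## 5 Discussion, Looking Ahead

The proof gives neither a closed form for $\mu$ nor a rate of convergence.

It determines the law of the two edges at one city, given all the cities. It does not determine the joint law of the edges at several cities, because the first-order effects of several twins simply add. We therefore do not claim that the whole tour has a local weak limit, or that the $\pi_{ij}$ take only the values $0$ and $1$.

Finally, the argument is planar. In dimension $d\ge3$ the boundary term $L^{d-1}$ exceeds the fluctuation scale $L^{d/2}$, and Lemma 6 has no analogue.

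## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 130.

Aldous, D. and Steele, J. M. (1992). Asymptotics for Euclidean minimal spanning trees on random points. *Probab. Theory Related Fields*, 92.

Aldous, D. and Steele, J. M. (2004). The objective method: probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures*. Springer.

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45.

Bates, E. (2024). Empirical measures, geodesic lengths, and a variational formula in first-passage percolation. *Mem. Amer. Math. Soc.*

Beardwood, J., Halton, J. H., and Hammersley, J. M. (1959). The shortest path through many points. *Proc. Cambridge Philos. Soc.*, 55.

Hammersley, J. M. and Welsh, D. J. A. (1965). First-passage percolation, subadditive processes, stochastic networks, and generalized renewal theory. In *Bernoulli, Bayes, Laplace Anniversary Volume*. Springer.

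Imry, Y. and Ma, S.-K. (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35.

Karp, R. M. (1977). Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Math. Oper. Res.*, 2.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*, 74.

Rhee, W. T. and Talagrand, M. (1987). Martingale inequalities and NP-complete problems. *Math. Oper. Res.*, 12.

Rhee, W. T. and Talagrand, M. (1992). On the long edges in the shortest tour through $n$ random points. *Combinatorica*, 12.

Scellier, B. and Bengio, Y. (2017). Equilibrium Propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.*, 11. arXiv:1602.05179.

Snyder, T. L. and Steele, J. M. (1995). A priori bounds on the Euclidean traveling salesman. *SIAM J. Comput.*, 24.

Steele, J. M. (1997). *Probability Theory and Combinatorial Optimization*. SIAM.

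Steele, J. M. and Zhang, Y. (2003). Nondifferentiability of the time constants of first-passage percolation. *Ann. Probab.*, 31.

Wästlund, J. (2010). The mean field traveling salesman and related problems. *Acta Math.*, 204.

Yukich, J. E. (1998). *Probability Theory of Classical Euclidean Optimization Problems*. Springer.

# Appendix

Constants in $O(\cdot)$ depend only on $K$. We use two elementary facts throughout.

**(F1)** If $W$ is a square, $x\in W$ and $r\le\operatorname{diam}W$, then the disc of radius $r$ about $x$ meets $W$ in area at least $r^2/2$. Indeed, the intersection contains the copy of $W$ shrunk towards $x$ by the factor $r/\operatorname{diam}W$.

**(F2)** For fixed $z$, the total variation distance between the laws of $W_k$ and $W_k-z$ tends to $0$. Each bounded set lies in $W_k$ with probability tending to $1$.

## A Proof That the Contrast Vanishes (Proposition 3)

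We begin with deterministic estimates.

**Lemma 5.**

*(i) Let $s,s'$ be tours of $X,X'$, and suppose that $r$ cities of $X\cap X'$ have different tour neighbors in $s$ and $s'$. Then $|C(s)-C(s')|=O(|X\triangle X'|+r)$.*

*(ii) For $X\ne\emptyset$ and $x\notin X$,*
$$-O(|\beta|)\le G(X\cup\{x\},\beta)-G(X,\beta)\le2\operatorname{dist}(x,X)+O(|\beta|).$$
*Moving one city by a distance $\delta$ changes $G$ by at most $2\delta+O(|\beta|)$.*

*(iii) Let $B$ be a box of side $L$, let $Z$ be finite and disjoint from $B$, and let $Y,Y'\subset B$ be finite and nonempty. Then*
$$G(Z\cup Y',\beta)-G(Z\cup Y,\beta)\le T(Y')-T(Y)+13L+O\big(|\beta|(|Y|+|Y'|)\big).$$

*Proof.* (i) It suffices to show that adding a city $z$ changes the $K$ nearest neighbors of at most $7K$ cities. Divide the plane into seven equal sectors at $z$. If $x,y$ lie in one sector and $|y-z|\le|x-z|$, then $|y-x|<|z-x|$. So only the $K$ cities closest to $z$ in each sector can be affected.

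(ii) Deleting a city does not lengthen a tour. Inserting $x$ next to its nearest city adds at most $2\operatorname{dist}(x,X)$. Moving a city by $\delta$ adds at most $2\delta$. By (i), each operation changes $C$ by $O(1)$.

(iii) The case $Z=\emptyset$ is clear. Otherwise, take a minimizer $s$ on $Z\cup Y$ and cut each edge between $Y$ and $Z$ at a point of $\partial B$. This produces $r$ inner paths through $Y$ and $r$ outer paths through $Z$, with $1\le r\le|Y|$. Let $\ell$ be the total length of the inner paths.

The $2r$ cut points divide $\partial B$ into arcs, possibly of length zero. Take every arc once and every second arc a second time. With the cheaper of the two alternating choices, the total length is at most $6L$. Adding these arcs to either family of paths gives a connected multigraph whose degrees are all even.

An Euler circuit for the inner family shows that $T(Y)\le\ell+6L$. An Euler circuit for the outer family has length at most $E(s)-\ell+6L$. It contains $\partial B$ and traverses each outer path in one piece. Attach a shortest tour of $Y'$ to $\partial B$ by a doubled segment, of total length at most $L$, and take shortcuts. We obtain a tour $s'$ of $Z\cup Y'$ with
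$$E(s')\le E(s)-\ell+7L+T(Y')\le E(s)+T(Y')-T(Y)+13L .$$
A city of $Z$ keeps its neighbors unless it is first or last on an outer path. Part (i) completes the proof. ∎

The next lemma is the planar fluctuation argument.

**Lemma 6.** *For each box $B$, let $\Gamma_B=f_B(P\cap B)$ have mean zero. Suppose that:*

1. *$f_{B+z}(Y+z)=f_B(Y)$ for $z\in\mathbb Z^2$;*
2. *$\mathbb E[\Gamma_{B'}\mid P\cap B]=\Gamma_B$ whenever $B\subset B'$;*
3. *for some constant $c$, $|\Gamma_B|\le cL$ whenever $B$ has side $L$.*

*Then $\Gamma_B=0$ almost surely for every $B$.*

*Proof.* Put $v(L):=\mathbb E\Gamma_B^2/L^2$ for $B$ of side $L$, and $\sigma^2:=\sup_Lv(L)\le c^2$.

Tile a box $B$ of side $qL$ by $q^2$ boxes $B_i$ of side $L$, and let $S:=\sum_i\Gamma_{B_i}$. The summands are independent, identically distributed and centered. By condition 2, $\mathbb E[\Gamma_B\Gamma_{B_i}]=\mathbb E\Gamma_{B_i}^2$. Hence
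$$\mathbb E(\Gamma_B-S)^2=\mathbb E\Gamma_B^2-\mathbb ES^2\le(qL)^2\big(\sigma^2-v(L)\big).$$
By condition 3,
$$\mathbb E\Big(\frac{|S|}{qL}-c\Big)_+^2\le\sigma^2-v(L).$$
Let $q\to\infty$. The central limit theorem and Fatou's lemma give
$$\mathbb E\big(\sqrt{v(L)}\,|\mathcal N|-c\big)_+^2\le\sigma^2-v(L),$$
where $\mathcal N$ is a standard Gaussian. Choosing $L$ so that $v(L)\to\sigma^2$, we get $\mathbb E(\sigma|\mathcal N|-c)_+^2=0$. This forces $\sigma=0$. ∎

*Proof of Proposition 3.* **A uniform bound.** Let $B$ have side $L$, and condition on $W_k$. Let $d$ be the distance from a fixed point of $B\cap W_k$ to $(P\setminus B)\cap W_k$, with $d=0$ if either set is empty. By (F1),
$$\mathbb P(d>r\mid W_k)\le e^{L^2-r^2/2},$$
so $\mathbb E[d\mid W_k]=O(L)$. Inserting the points of $Y$ one at a time, Lemma 5(ii) gives
$$\mathbb E\Big[\big|G_k(Y\cup(P\setminus B))-G_k(P\setminus B)\big|\ \Big|\ W_k\Big]=O(L|Y|).\tag{2}$$
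The same bound holds for any square window. It follows that $|h_{k,B}(Y)|=O(L|Y|+L^3)$, and that the event $B\not\subset W_k$ contributes $o(1)$ to $h_{k,B}(Y)$.

**Subsequential limits.** By Lemma 5(ii), moving a point of $Y$ by $\delta$ changes $h_{k,B}(Y)$ by at most $2\delta+o(1)$. Apply a diagonal argument over all boxes and all sets $Y$ with rational coordinates. Every subsequence then has a further subsequence along which $h_{k,B}(Y)$ converges for all $B$ and $Y$. The limit $h_B$ is continuous in the positions of the points.

By independence,
$$h_{k,B}(P\cap B)=\mathbb E[G_k(P)\mid P\cap B]-\mathbb E\,G_k(P).$$
Dominated convergence shows that the variables $h_B(P\cap B)$ are centered and satisfy condition 2 of Lemma 6.

By stationarity of $P$, the number $h_{k,B+z}(Y+z)$ equals $h_{k,B}(Y)$ computed with the window $W_k-z$. Thus (F2) and (2) give condition 1.

By Lemma 5(iii), the function $h_B-T$ has oscillation at most $13L$ on nonempty sets. By (2), $|h_B(\emptyset)-h_B(\{y\})|=O(L)$.

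**Uniqueness.** Let $h$ and $h'$ be two such limits, possibly obtained from different vanishing sequences and different costs. The contrast $f_B:=h_B-h'_B$ has oscillation $O(L)$, because $T$ cancels. Since $f_B(P\cap B)$ is centered, condition 3 holds.

Lemma 6 gives $f_B(P\cap B)=0$ almost surely. So $f_B$ vanishes at Lebesgue-almost every configuration of each size, and by continuity it vanishes everywhere. All subsequential limits therefore coincide. ∎

## B Proof of the Identification (Proposition 4)

Quantities attached to a view are set to $0$ when there are fewer than three cities. This event has vanishing probability.

The Mecke formula for the Poisson process states that
$$\mathbb E\sum_{x\in P\cap Q}f(x,P)=\int_Q\mathbb Ef(x,P\cup\{x\})\,dx .$$
Translating by $-x$, we get, for every bounded or nonnegative function $\psi$ of the view,
$$\mathbb E\,\psi(\xi_{s_k}(0))=\frac1{n_k}\,\mathbb E\sum_{x\in P\cap Q_{n_k}}\psi\big(\xi_{s^{\beta_k}}(x)\big).\tag{3}$$

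For $X\subset Q_n$, visiting the cities strip by strip gives $T(X)=O(\sqrt{n|X|}+\sqrt n)$. Also $E(s^\beta)\le T(X)+2|X|$. Hence (3) gives $\mathbb E(|a_k|+|b_k|)=O(1)$. Since $|p_J|\to\infty$,
$$\lim_{J\to\infty}\liminf_k\mathbb P\big(a_k,b_k\in\{p_1,\dots,p_J\}\big)=1.\tag{4}$$
Almost surely $\hat p_i+\hat p_j\neq0$ for all $i,j$, so (4) implies
$$\lim_{\kappa\to0}\limsup_k\mathbb P\big(|\hat a_k+\hat b_k|<2\kappa\big)=0.\tag{5}$$

We need two inequalities for nonzero vectors $p,q$:
$$|p|-x\cdot\hat p\ \le\ |p-x|\ \le\ |p|-x\cdot\hat p+\frac{|x|^2}{2|p|},\tag{6}$$
$$|p|+|q|-|p-q|=\frac{|p||q|\,|\hat p+\hat q|^2}{|p|+|q|+|p-q|}\ \ge\ \frac{\min(|p|,|q|)}4\,|\hat p+\hat q|^2.\tag{7}$$

**Lemma 7 (Twins).** *Fix a unit vector $u$, and let $A_k(\eta):=G_k(P\cup\{0,\eta u\})-G_k(P\cup\{0\})$. Then*
$$\lim_{\eta\downarrow0}\limsup_k\ \mathbb E\Big|\frac{A_k(\eta)}\eta-1+\max(u\cdot\hat a_k,\,u\cdot\hat b_k)\Big|=0 .$$

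*Proof.* By Lemma 5(ii), $|A_k(\eta)/\eta|\le3$ for large $k$. It therefore suffices to prove convergence in probability.

Take $\eta<1$. We work on the event $\Omega_k$ that $W_k$ contains the closed unit disc and at least three points of $P$. Its probability tends to $1$. Put $\rho:=|p_1|$, and note that $\mathbb E[1/\rho]<\infty$.

**Step 1: nearly optimal tours have nearly the same directions at the origin.** Call a tour $s$ of $(P\cup\{0\})\cap W_k$ *good* if
$$F(\beta_k,s)\le G_k(P\cup\{0\})+3\eta .$$
Let $m(s)$ be the sum of the unit vectors from the origin to its two neighbors in $s$. Let $D_k$ be the maximum of $|m(s)-m(s_k)|$ over good tours.

Put $g(x):=G_k(P\cup\{x\})-G_k(P)$. In a good tour $s$, move the origin to a point $x\notin P$ with $|x|\le1$. By (6),
$$g(x)\le g(0)+3\eta-x\cdot m(s)+\frac{|x|^2}\rho+O(|\beta_k|).$$
Let $e$ be a coordinate vector and $t:=\sqrt\eta$. Apply this to good tours $s$ and $s'$, with $x=te$ and $x=-te$ respectively, and add:
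$$t\,e\cdot\big(m(s)-m(s')\big)\le2g(0)-g(te)-g(-te)+6\eta+\frac{2t^2}\rho+O(|\beta_k|).\tag{8}$$
The right side does not depend on $s$ or $s'$.

By Lemma 5(ii) and (F1), $\mathbb E[g(x)^2\mid W_k]=O(1)$, and the same holds for any square window. By stationarity, $\mathbb Eg(x)$ equals $\mathbb Eg(0)$ computed with the window $W_k-x$. Hence (F2) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[(g(x)-g(0))\mathbf 1_{\Omega_k}\big]\to0 .$$
Maximize (8) over $s,s'$, take expectations, and sum over the two coordinate vectors. We obtain
$$\limsup_k\mathbb E[D_k\mathbf 1_{\Omega_k}]=O(\sqrt\eta).\tag{9}$$

**Step 2: the twins are visited consecutively.** Fix $\kappa>0$, and consider the part of $\Omega_k$ on which
$$\rho\ge\kappa,\qquad|m(s_k)|\ge2\kappa,\qquad D_k\le\eta^{1/4}.\tag{10}$$
By (5) and (9), its probability tends to $1$ when $k\to\infty$, then $\eta\to0$, and then $\kappa\to0$.

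Assume that $\eta^{1/4}\le\kappa$ and $\eta\le\kappa^3/20$. Take $k$ so large that the $O(|\beta_k|)$ terms below total at most $\eta^2$. Put $v:=\eta u$, and let $s^*$ be a minimizer on $(P\cup\{0,v\})\cap W_k$.

Deleting $v$ from $s^*$ gives a tour $s$, which is good by Lemma 5. Let $p,q$ be the neighbors of the origin in $s$. By (10), $|\hat p+\hat q|\ge\kappa$.

Suppose that $v$ is not adjacent to the origin in $s^*$. Then $p,q$ are also the neighbors of the origin in $s^*$. By (7), deleting the origin from $s^*$ saves length at least $\kappa^3/4$. Therefore
$$G_k(P\cup\{0,v\})-G_k(P\cup\{v\})\ge\kappa^3/4-\eta^2\ge4\eta .$$
Lemma 5(ii) bounds the same difference by $2\eta+\eta^2$, a contradiction. After exchanging $p$ and $q$ if necessary, $s^*$ visits $p,v,0,q$ consecutively.

**Step 3: the cost of the twin.** We now have $E(s^*)-E(s)=\eta+|p-v|-|p|$. Together with (6), this gives a lower bound on $A_k(\eta)$. Inserting $v$ into $s_k$ on the better side of the origin gives an upper bound. The two bounds are
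$$1-\max(u\cdot\hat p,u\cdot\hat q)-\eta\ \le\ \frac{A_k(\eta)}\eta\ \le\ 1-\max(u\cdot\hat a_k,u\cdot\hat b_k)+\frac\eta{2\kappa}+\eta .$$

If two planar unit vectors have sum $m\ne0$, their difference is perpendicular to $m$ and has length $\sqrt{4-|m|^2}$. The larger of their inner products with $u$ is thus
$$M(m):=\frac{u\cdot m}2+\frac{\sqrt{4-|m|^2}}2\cdot\frac{|u\cdot m^\perp|}{|m|},$$
where $m^\perp$ is $m$ rotated by a right angle. The function $M$ is uniformly continuous on $\{\kappa\le|m|\le2\}$. The two maxima above are $M(m(s))$ and $M(m(s_k))$, and $|m(s)-m(s_k)|\le\eta^{1/4}$. On the event (10), the gap between the bounds therefore tends to $0$ uniformly as $\eta\to0$. ∎

*Proof of Proposition 4.* By weak compactness and a diagonal argument, every subsequence has a further subsequence along which all the $\pi^k_{ij}$ converge weakly in $L^2$. Call the limits $\pi_{ij}$. They are nonnegative functions of $P$, and they sum to $1$ by (4). We show that they do not depend on any of the choices made.

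Define
$$R(u):=\sum_{i<j}\pi_{ij}\max(u\cdot\hat p_i,\,u\cdot\hat p_j).$$
Let $B$ be a box containing the unit disc, let $Y:=P\cap B$, and let $\psi$ be a bounded measurable function of $Y$. For $\eta<1$,
$$\mathbb E[\psi A_k(\eta)]=\mathbb E\Big[\psi\,\big(h_{k,B}(Y\cup\{0,\eta u\})-h_{k,B}(Y\cup\{0\})\big)\Big].$$
Divide by $\eta$, let $k\to\infty$, and then let $\eta\downarrow0$. Use Lemma 7 and (4) on the left. Use Proposition 3 and dominated convergence on the right. This gives
$$\mathbb E\big[\psi\,(1-R(u))\big]=\lim_{\eta\downarrow0}\frac1\eta\,\mathbb E\Big[\psi\,\big(h_B(Y\cup\{0,\eta u\})-h_B(Y\cup\{0\})\big)\Big].$$

The right side is independent of the vanishing sequence and of the cost. The restrictions of $P$ to boxes generate its $\sigma$-field, so $R(u)$ is determined almost surely. By continuity in $u$, the whole function $R$ is determined almost surely. So is
$$R(u)+R(-u)=\sum_{i<j}\pi_{ij}\,|u\cdot w_{ij}|,\qquad w_{ij}:=\hat p_i-\hat p_j.\tag{11}$$

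The polar angles $\vartheta_i$ of the points $p_i$ are independent and uniform. The vector $w_{ij}$ is perpendicular to the direction with angle $(\vartheta_i+\vartheta_j)/2$. Hence the $w_{ij}$ are almost surely nonzero and pairwise nonparallel.

Parametrize $u$ by its angle. The $(i,j)$ term of (11) is $2\pi_{ij}$-Lipschitz, so one-sided derivatives may be taken term by term. At an angle where $u\perp w_{ij}$, all other terms are differentiable, and the derivative of (11) jumps by $2\pi_{ij}|w_{ij}|$. This determines $\pi_{ij}$ and proves the first assertion.

With probability tending to $1$, the window $W_k$ contains $p_1,\dots,p_K$. The second assertion follows from (3) with $\psi=\varphi$, the weak convergence just proved, and (4). ∎

## C Proof of the Limit Law (Theorem 1)

**Lemma 8.** *For each fixed $|\beta|\le1$, almost surely,*
$$G(X_n,\beta)-\mathbb E\,G(P\cap Q_n,\beta)=o(n).$$

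*Proof.* By (F1), the expected distance from any point of $Q_n$ to the nearest of $j\ge1$ independent uniform points is at most
$$\int_0^\infty e^{-jr^2/(2n)}\,dr=O\big(\sqrt{n/j}\big).$$
By Lemma 5(ii), passing from $j$ to $j+1$ points changes the mean of $G$ by $O(1+\sqrt{n/j})$. Passing from $0$ points to $1$ does not change it. Summing these bounds, the means for $n$ points and for $n'$ points differ by $O(|n-n'|)$. Taking $n'$ to be Poisson with mean $n$ gives
$$\mathbb E\,G(X_n,\beta)-\mathbb E\,G(P\cap Q_n,\beta)=O(\sqrt n).$$

Now reveal the points of $X_n$ in order. For $i<n$, resampling the $i$-th point changes $G$ by at most $2(d+d')+O(1)$, where $d$ and $d'$ are the distances from the old and the new point to the points $i+1,\dots,n$. For $i=n$ the change is $O(\sqrt n)$. The $i$-th martingale difference is therefore bounded by $O(\sqrt{n/(n-i+1)})$.

The squares of these bounds sum to $O(n\log n)$. By Azuma's inequality, the probabilities of a deviation $n^{2/3}$ from the mean are summable. The Borel–Cantelli lemma finishes the proof. ∎

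*Proof of Theorem 1.* For $\beta\ne0$, put
$$q_n(\beta):=\frac{\mathbb E\,G(P\cap Q_n,\beta)-\mathbb E\,G(P\cap Q_n,0)}{n\beta},\qquad\varepsilon(\beta):=\limsup_n|q_n(\beta)-\Lambda(\varphi)|.$$
By (1), $q_n(\beta)$ lies between $\mathbb E\,C(s^\beta)/n$ and $\mathbb E\,C(s^0)/n$. Proposition 4 therefore gives $q_{n_k}(\beta_k)\to\Lambda(\varphi)$ along every vanishing sequence with $\beta_k\neq0$. It follows that $\varepsilon(\beta)\to0$ as $\beta\to0$.

Work on the almost sure event on which Lemma 8 holds for all rational $\beta\in[-1,1]$. Let $s_n$ be any tours with $E(s_n)\le T(X_n)+o(n)$. Since $F(\beta,s_n)\ge G(X_n,\beta)$,
$$\beta\,C(s_n)\ \ge\ G(X_n,\beta)-G(X_n,0)-o(n)\ =\ n\beta\,q_n(\beta)-o(n).$$
Apply this with a rational $\beta>0$ and with $-\beta$:
$$\Lambda(\varphi)-\varepsilon(\beta)\le\liminf_n\frac{C(s_n)}n\le\limsup_n\frac{C(s_n)}n\le\Lambda(\varphi)+\varepsilon(-\beta).$$
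Letting $\beta\downarrow0$ proves the theorem. ∎

## D Long Edges and Moments (Corollary 2)

**Lemma 9.** *There is a constant $c>0$ such that the expected number of edges of length at least $r$ in a shortest tour of $X_n$ is $O(ne^{-cr})$.*

*Proof.* We may assume that $r$ exceeds a large absolute constant. Orient the tour, and write $x^+$ for the successor of $x$. Reversing a stretch of the tour cannot shorten it. Hence, for distinct cities $x,y$,
$$|x-x^+|+|y-y^+|\le|x-y|+|x^+-y^+|.\tag{12}$$

Suppose the edge from $x$ to $x^+$ has length $t\ge r$ and direction $e$. Let $y$ be a city within distance $3$ of its middle third. Then $|x-y|+|y-x^+|\le t+O(1/t)$, so (12) gives
$$|y^+-y|+|x^+-y|-|x^+-y^+|=O(1/t).$$
The direction of $x^+-y$ is $e+O(1/t)$. By (7), if $|y^+-y|\ge1/20$, then $y^+-y$ makes an angle of less than $30^\circ$ with $-e$.

Call a disc of radius $1$ *blocking* if it contains exactly two cities $y,z$, and:

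- both are within distance $1/10$ of its center;
- $|y-z|\ge1/20$;
- the line $yz$ makes an angle of more than $45^\circ$ with the line spanned by $e$.

No blocking disc has its center within distance $2$ of the middle third. Suppose one did. Then $y^+-y$ and $z^+-z$ are both within $30^\circ$ of $-e$. So $y^+\ne z$ and $z^+\ne y$, and both vectors have length at least $9/10$. The angle between them is less than $60^\circ$, so
$$|y^+-z^+|\le|y-z|+\max\big(|y^+-y|,|z^+-z|\big).$$
Applying (12) to $y,z$ gives $9/10\le2|y-z|\le2/5$, which is false.

Now condition on the positions of two cities at distance $t\ge r$. Mark points spaced $6$ apart on the middle third of their segment, and project them onto $[1,\sqrt n-1]^2$. The unit discs about the projected points are disjoint, lie in $Q_n$, and have centers within distance $2$ of the middle third. Their number is of order $t$. Their total area is at most $n/2$, because $t\le\sqrt{2n}$ and $t$ is large.

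For a Poisson process of intensity $(n-2)/n$, these discs are blocking independently, each with probability bounded below. The remaining $n-2$ cities have the law of this process conditioned on its total count being $n-2$. On a region of area at most $n/2$, this conditioning multiplies probabilities by $O(1)$. Indeed, by Stirling's formula, the conditioning event has probability of order $n^{-1/2}$, and each value of the count outside the region has probability $O(n^{-1/2})$.

The two cities are therefore joined with probability $O(e^{-c't})$ for some $c'>0$. Summing over pairs bounds the expected number of long edges by
$$O(n)\int_r^\infty te^{-c't}\,dt=O(ne^{-cr}).\qquad∎$$

*Proof of Corollary 2.* For (a), apply Theorem 1 to $\varphi=\frac12\big(f(|a|)+f(|b|)\big)$, with $f$ in a countable convergence-determining family of bounded continuous functions. Do the same for functions of the angle between $a$ and $b$. For the $j$-th nearest neighbor, take $K=j$ and the corresponding indicator function. The measure $\mu$ has a density because
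$$\mu(A)\le\tfrac12\,\mathbb E\,\#\{i:|p_i|\in A\}=\int_A\pi r\,dr .$$

For (b), Theorem 1 and bounded convergence give convergence in $L^1$ when $|e|^\alpha$ is replaced by $\min(|e|,R)^\alpha$. By Lemma 9, the moments $\mathbb E\,n^{-1}\sum_e|e|^\alpha$ are bounded in $n$, and the $L^1$ error of this truncation tends to $0$ as $R\to\infty$, uniformly in $n$. Monotone convergence then identifies the limit and shows that it is finite.

Finally, rescaling $X_n$ to the unit square divides squared lengths by $n$. The case $\alpha=2$ is therefore the last assertion. ∎
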